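\documentclass[12pt]{iopart}
\expandafter\let\csname equation*\endcsname\relax
\expandafter\let\csname endequation*\endcsname\relax
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\arsinh}{arsinh}
\begin{document}

\title{A short proof of the large deviations of the top eigenvalue of Cauchy random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Majumdar, Schehr, Villamaina and Vivo found three regimes, at large $N$, for the probability density of the largest eigenvalue of the $N\times N$ Cauchy ensemble. We give a short proof of all three, for every fixed $\beta>0$. The density is an explicit factor times the tail of one spacing of the circular ensemble. Once the two charges bounding this spacing are pinned, two integrations by parts give the left large deviations, uniformly up to the central regime. The central scaling function is obtained by comparing the sizes $N$ and $N-1$. No equilibrium measure, Selberg integral or stochastic differential equation is used. Beyond textbook analysis, we quote only Pr\'ekopa's theorem on log-concave functions.
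\end{abstract}

\maketitle

The top eigenvalue $\lambda_{\max}$ of a large random matrix has typical fluctuations, described by a limiting distribution, and rare excursions on either side, described by large deviation functions. In the Gaussian ensembles these are given by the Tracy--Widom laws \cite{TW} and by the rate functions of \cite{DM,MV}. A heavy-tailed counterpart is the Cauchy ensemble, whose eigenvalues have the joint density
\begin{equation}\label{jpdf}
P_{\rm joint}(\lambda_1,\ldots,\lambda_N)\propto\Delta(\lambda)^\beta\prod_{i=1}^N(1+\lambda_i^2)^{-\beta(N-1)/2-1},\qquad \Delta(\lambda)=\prod_{i<j}|\lambda_i-\lambda_j| .
\end{equation}
Rotationally invariant matrices correspond to $\beta=1,2,4$, and we allow any $\beta>0$. For the probability density function (pdf) $P(w,N)=\partial_w\mathbb P(\lambda_{\max}\le w)$, Majumdar, Schehr, Villamaina and Vivo \cite{MSVV} obtained, to leading order,
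\begin{equation}\label{regimes}
P(w,N)\approx\begin{cases}
\exp[-\beta N^2\psi(w)], & w\ll N,\\
N^{-1}f_\beta(w/N), & w\sim N,\\
N/(\pi w^2), & w\gg N,
\end{cases}
\qquad \psi(w)=\frac14\ln\frac{2\sqrt{1+w^2}}{w+\sqrt{1+w^2}} ,
\end{equation}
together with
\begin{equation}\label{tails}
\ln f_\beta(x)\sim-\frac{\beta}{16x^2}\quad(x\to0),\qquad f_\beta(x)\sim\frac1{\pi x^2}\quad(x\to\infty).
\end{equation}
They computed $\psi$ as the rate function of the cumulative distribution, by a Coulomb gas saddle point. For general $\beta$ they assumed the central scaling form and inferred (\ref{tails}) by matching.

Much is known rigorously, because a stereographic projection turns $\mathbb P(\lambda_{\max}\le w)$ into the probability of an empty arc in Dyson's circular ensemble \cite{Dyson}. The case $\beta=2$ is treated in \cite{Widom,WF,NNR}. For general $\beta$, the relevant work falls into two groups:
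\begin{enumerate}
\item[1)] {\bf Typical fluctuations.} Killip and Stoiciu \cite{KS} constructed the local limit of the circular ensemble from a matrix model and a diffusion. Valk\'o and Vir\'ag \cite{VV} found its large gap asymptotics by stochastic calculus. Assiotis and Najnudel \cite{AN}, extending \cite{BO}, obtained almost sure limits of the rescaled extreme Cauchy eigenvalues from a classification of interlacing arrays.
\item[2)] {\bf Atypical fluctuations.} Xu \cite{Xu} and Liu and Zhang \cite{LZ} recently expanded the probability of an empty arc up to its constant term, down to the microscopic scale. Both use Ward identities for a gas between two hard walls, and both fix the normalization by Selberg's integral. Their expansions are sharper than (\ref{regimes}), and sharper than ours.
\end{enumerate}

Here we prove (\ref{regimes}) and (\ref{tails}) directly from (\ref{jpdf}), using none of these results. For the left tail the closest argument is Xu's. The hard-wall analogue of our identity (\ref{virial}), our two polynomial vector fields and the device of dividing by the statistic $M$ all appear in \cite{Xu}. Our simplification is to study a \emph{spacing} in place of an empty arc, so that each wall carries a charge. Between bare walls $M$ can be small, and dividing by it requires a separate a priori estimate. With the two charges, the required lower bound on $M$ holds in every configuration. Moreover, the mean spacing is known by symmetry, and this replaces Selberg's integral and its asymptotic analysis. The spacing also yields the pdf itself, in both tails. For the central regime we use the interlacing that underlies \cite{AN}, but one application of Jensen's inequality replaces the construction of a limiting process.

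\vskip 0.3cm
\noindent{\bf Summary of results:} Throughout, $\beta>0$ is fixed and $b=\beta/2$. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $\beta$. We use the variable
\begin{equation}\label{defy}
y=N\big(\sqrt{1+w^2}-w\big)>0,\qquad\text{for which}\qquad \psi(w)=\tfrac14\ln(1+y^2/N^2).
\end{equation}

\noindent{\bf Theorem.} {\it
{\rm (A)} For all $N\ge N_0(\beta)$ and all real $w$,
\begin{equation}\label{main}
P(w,N)=\frac{N}{\pi(1+w^2)}\exp\Big[-\beta N^2\psi(w)+(b-1)N\arsinh\frac yN+O\big(\ln(1+y)\big)\Big].
\end{equation}
If $y\ge1$, the same formula without the prefactor holds for $\mathbb P(\lambda_{\max}\le w)$.

{\rm (B)} There is a continuous probability density $f_\beta$ on $(0,\infty)$ such that $NP(Nx,N)\to f_\beta(x)$ as $N\to\infty$, uniformly on compact subsets of $(0,\infty)$. It satisfies
\begin{equation}\label{mainf}
f_\beta(x)=\frac1{\pi x^2}\exp\Big[-\frac{\beta}{16x^2}+\frac{\beta-2}{4x}+O\big(\ln(1+1/x)\big)\Big],\qquad x>0 .
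\end{equation}}

Part (B) contains the middle line of (\ref{regimes}) and both tails (\ref{tails}). Part (A) contains the other two lines:
\begin{itemize}
\item If $w/N\to\infty$, then $y\to0$ and the exponent in (\ref{main}) tends to zero. Thus $P(w,N)\sim N/(\pi w^2)$.
\item If $N\to\infty$ and $\max(w,0)/N\to0$, then $y\to\infty$ and the exponent is $-\beta N^2\psi(w)(1+o(1))$. Indeed, for $y\le N$ we have $N^2\psi\ge cy^2$, while the other terms are $O(y)$. For $y\ge N$ we have $N^2\psi\ge\frac14N^2\ln(2y/N)$, while the other terms are $O(N\ln(2y/N))$.
\end{itemize}
Hence $\ln\mathbb P(\lambda_{\max}\le w)\sim-\beta N^2\psi(w)$ in the whole left regime. For the pdf, the prefactor in (\ref{main}) can also be absorbed in the error when $\max(w,0)\ll N/\sqrt{\ln N}$, and in particular for fixed $w$. Closer to the centre it cannot, so there the first line of (\ref{regimes}) must be read with this prefactor.

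\vskip 0.3cm
\noindent{\bf Right large deviation tail:} Put $\lambda_i=\tan\theta_i$, with $\theta_i$ on the circle $\mathbb R/\pi\mathbb Z$. By (\ref{jpdf}), the angles have a density proportional to $\prod_{i<j}|\sin(\theta_i-\theta_j)|^\beta$, which is rotation invariant. A tagged particle is therefore uniform on the circle and independent of the distance $2\gamma$ to the next particle in the positive direction. Since the $N$ spacings add up to $\pi$, we have $\mathbb E\gamma=\pi/(2N)$.

Write $w=\cot2\alpha$ with $0<\alpha<\pi/2$, so that $y=N\tan\alpha$. A particle at $\pi/2-2\alpha$ is the top eigenvalue exactly when the spacing that follows it exceeds $2\alpha$. Summing over the $N$ particles gives
\begin{equation}\label{palm}
P(w,N)=\frac{N}{\pi(1+w^2)}\,Q(y),\qquad Q(y)=\mathbb P(N\tan\gamma>y)=\mathbb P(\gamma>\alpha).
\end{equation}

The successive spacings $g_1=2\gamma,g_2,\ldots,g_N$ have a density proportional to $\prod_{i<j}\sin^\beta(g_i+\cdots+g_{j-1})$ on a simplex. It is log-concave, because $\ln\sin$ is concave on $(0,\pi)$. Pr\'ekopa's theorem \cite{Prekopa} states that integrating a log-concave function over some of its variables leaves a log-concave function (see \cite{Johnston,LZ} for related uses). Applied to this density times the indicator of $\{g_1>2\alpha\}$, it shows that $T(\alpha)=\mathbb P(\gamma>\alpha)$ is log-concave. Also $T(0)=1$.

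We now compare $T$ with an exponential, as is customary in reliability theory. If $T(1/N)<e^{-1}$, log-concavity gives $T(\alpha)\le e^{-N\alpha}$ for $\alpha\ge1/N$. Then $\pi/2=N\int_0^\infty T\le1+e^{-1}$, which is false. So $T(1/N)\ge e^{-1}$, and log-concavity gives $T(\alpha)\ge e^{-N\alpha}$ for $\alpha\le1/N$. Since $N\alpha\le y$,
\begin{equation}\label{right}
e^{-y}\le Q(y)\le1\qquad(0<y\le1).
\end{equation}
In this range the two explicit terms in the exponent of (\ref{main}) are $O(y)$. This proves (A) for $y\le1$.

\vskip 0.3cm
\noindent{\bf Left large deviation tail:} Condition on $\gamma=\alpha$, then rotate and relabel the particles so that
\[
-\pi/2+\alpha=\theta_1<\theta_2<\cdots<\theta_N=\pi/2-\alpha .
\]
The density of $\gamma$ is proportional to the total mass $Z(\alpha)$ of the measure $\prod_{i<j}\sin^\beta(\theta_j-\theta_i)\,d\theta_2\cdots d\theta_{N-1}$ on these configurations. Let $\langle\cdot\rangle$ denote the normalized average, and set
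\[
t_i=\tan\theta_i,\quad m_i=1+t_i^2,\quad S=\sum_{i=1}^Nt_i,\quad M=\sum_{i=1}^Nm_i,\quad \tau=\cot\alpha,\quad\kappa=\frac1{\sin\alpha}.
\]
The two pinned charges have $m_1=m_N=1+\tau^2=\kappa^2$. Thus every configuration satisfies
\begin{equation}\label{pinned}
|t_i|\le\tau\le\kappa,\qquad M\ge2\kappa^2 .
\end{equation}

Given a polynomial $v$, move each $\theta_i$ to $\theta_i+\epsilon v(t_i)$. For small $\epsilon$ this preserves the order. Since $\cot(\theta_i-\theta_j)=(1+t_it_j)/(t_i-t_j)$, it multiplies the measure by $1+\epsilon D_v+o(\epsilon)$, where
\begin{equation}\label{D}
D_v=b\sum_{i,j=1}^N(1+t_it_j)\frac{v(t_i)-v(t_j)}{t_i-t_j}-b\sum_{i=1}^Nm_iv'(t_i)+\sum_{i=2}^{N-1}m_iv'(t_i).
\end{equation}
The quotient means $v'(t_i)$ when $i=j$. The second sum removes these diagonal terms, and the third comes from the Jacobian. The quotients are bounded, so at fixed $N$ and $\alpha$ the error $o(\epsilon)$ is uniform over configurations, for any $\beta>0$.

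The choice $v(t)=t$ changes $\alpha$ into $\alpha-\epsilon\tau$. Hence $Z$ is differentiable, and
\begin{equation}\label{virial}
-\cot\alpha\,\frac{Z'(\alpha)}{Z(\alpha)}=bN^2+b\langle S^2\rangle+(1-b)\langle M\rangle-2\kappa^2 .
\end{equation}
The term $bN^2$ alone integrates to $(\cos\alpha)^{bN^2}=e^{-\beta N^2\psi(w)}$. It remains to control the two averages.

\vskip 0.3cm
\noindent{\it Evaluation of the two averages:} If $v(\pm\tau)=0$, the pinned charges do not move. For a smooth function $G(t_1,\ldots,t_N)$, the change of variables then gives the integration by parts formula
\begin{equation}\label{ward}
\langle G\,D_v\rangle=-\langle\partial_vG\rangle,\qquad \partial_v=\sum_im_iv(t_i)\frac{\partial}{\partial t_i}.
\end{equation}
Let $\|\cdot\|$ be the supremum norm on $[-\tau,\tau]$. The last two sums in (\ref{D}) are $O(M\|v'\|)$, while $|\partial_vS|\le M\|v\|$ and $|\partial_vM|\le2\kappa M\|v\|$.

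First take $v=\tau^2-t^2$ and $G=S/M$. Since $\sum_{i,j}(1+t_it_j)(t_i+t_j)=2SM$, we obtain, using (\ref{pinned}),
\[
D_v=-\beta SM+O(\kappa M),\qquad|\partial_vG|\le\kappa^2+2\kappa^3|S|/M\le\kappa^2+\kappa|S| .
\]
So (\ref{ward}) gives $\langle S^2\rangle\le C\kappa^2+C\kappa\langle S^2\rangle^{1/2}$, that is,
\begin{equation}\label{S}
\langle S^2\rangle=O(\kappa^2).
\end{equation}

Next take $v=t(\tau^2-t^2)$ and $G=1/(\kappa N+M)$. The summand of the double sum in (\ref{D}) is now $\kappa^2(1+t_it_j)-m_im_j-t_it_j(m_i+m_j)$. Since $|\sum_it_im_i|\le\kappa M$,
\[
D_v=b(\kappa^2N^2-M^2)+O(\kappa^2S^2+\kappa|S|M+\kappa^2M).
\]
By (\ref{pinned}), $GD_v=b(\kappa N-M)+O(S^2+\kappa^2)$ and $|\partial_vG|\le2\kappa^4/M\le\kappa^2$. So (\ref{ward}) and (\ref{S}) give
\begin{equation}\label{M}
\langle M\rangle=\kappa N+O(\kappa^2).
\end{equation}

\vskip 0.3cm
\noindent{\it Integration:} Let $q(y)=-Q'(y)$, which is proportional to $Z(\alpha)\cos^2\alpha$. We have $y\,\partial_y=\kappa^{-2}\cot\alpha\,\partial_\alpha$. Inserting (\ref{S}) and (\ref{M}) in (\ref{virial}), we find for all $y>0$
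\begin{equation}\label{ode}
\frac{y\,q'(y)}{q(y)}=-b\sigma^2+(b-1)\sigma+O(1),\qquad\sigma=\frac N\kappa=\frac{y}{\sqrt{1+y^2/N^2}} .
\end{equation}
For $y\ge1$ we integrate from $1$ to $y$ and use (\ref{defy}):
\begin{equation}\label{lnq}
\ln\frac{q(y)}{q(1)}=-\beta N^2\psi(w)+(b-1)N\arsinh\frac yN+O\big(\ln(1+y)\big).
\end{equation}

To pass from $q$ to $Q$, note that $\min(y,N)/\sqrt2\le\sigma\le y$. The right side of (\ref{ode}) is always bounded above, and it is at most $-3$ once $y,N\ge N_0(\beta)$. Also $|q'(y)/q(y)|\le Cy$ for $y\ge1$. Thus, for $N\ge N_0$ and $y\ge1$,
\[
q(z)\le Cq(y)(y/z)^3\quad(z\ge y),\qquad q(z)\ge c\,q(y)\quad(y\le z\le y+2/y).
\]
Integrating these bounds once, and then a second time with the help of (\ref{palm}), gives
\begin{align}
c\,q(y)/y&\le Q(y)\le Cy\,q(y),\label{Qq}\\
c\,q(y)/y^4&\le\mathbb P(\lambda_{\max}\le w)=\frac2\pi\int_y^\infty\frac{Q(z)\,dz}{1+z^2/N^2}\le Cy^2q(y).\label{Fq}
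\end{align}
At $y=1$, (\ref{right}) and (\ref{Qq}) show that $c\le q(1)\le C$. Together with (\ref{palm}) and (\ref{lnq}), these bounds complete the proof of (A).

\vskip 0.3cm
\noindent{\bf The central part:} Let $X_N=\lambda_{\max}/N$. By (\ref{palm}), its density is
\[
NP(Nx,N)=\frac{Q(y)}{\pi(x^2+N^{-2})},\qquad y=\frac1{x+\sqrt{x^2+N^{-2}}}\to\frac1{2x}\quad(x>0).
\]
By (\ref{ode}) and $q(1)\le C$, the function $q$ is bounded on compact subsets of $(0,\infty)$, uniformly in $N$. The densities of $X_N$ are therefore locally bounded and equicontinuous on $(0,\infty)$, and every subsequence has a locally uniform limit point.

Any such limit satisfies (\ref{mainf}), by (\ref{main}). It also has mass one. Indeed, $\mathbb P(X_N>x)\le1/(\pi x)$ because $Q\le1$, while (\ref{Fq}) and $q(y)\le Cy^{-3}$ give $\mathbb P(X_N\le x)\le C/y$ for $y\ge1$. To prove (B), it remains to show that the limit point is unique. We do this by showing that $\mathbb E\,h(X_N)$ converges for every smooth, compactly supported $h$.

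\vskip 0.3cm
\noindent{\it Removing one eigenvalue:} Order the eigenvalues as $\lambda_1>\cdots>\lambda_N$. Independently, draw positive weights $u_1,\ldots,u_N$ with sum one and Dirichlet density proportional to $\prod_ju_j^{b-1}$. Let $\mu_1>\cdots>\mu_{N-1}$ be the zeros of $\sum_ju_j/(z-\lambda_j)$. Then \emph{$\mu$ is the Cauchy ensemble of size $N-1$}. This is known \cite{Neretin,AN}. We include a proof, by Anderson's change of variables \cite{Anderson}.

Put $A(z)=\prod_j(z-\lambda_j)$ and $B(z)=\prod_k(z-\mu_k)$. The expansions
\[
\frac{B(z)}{A(z)}=\sum_{j=1}^N\frac{u_j}{z-\lambda_j},\qquad\frac{A(z)}{B(z)}=z-a-\sum_{k=1}^{N-1}\frac{r_k}{z-\mu_k}
\]
give two systems of coordinates, $(\lambda,u)$ and $(\mu,a,r)$ with $a\in\mathbb R$ and $r_k>0$, on the pairs of monic polynomials with strictly interlacing real roots. Here $B(\lambda_j)=u_jA'(\lambda_j)$ and $A(\mu_k)=-r_kB'(\mu_k)$. Consequently
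\begin{gather*}
\Delta(\lambda)^2\prod_ju_j=\prod_{j,k}|\lambda_j-\mu_k|=\Delta(\mu)^2\prod_kr_k,\\
\Delta(\lambda)^2\,d\lambda\,du=dA\,dB=\Delta(\mu)^2\,d\mu\,da\,dr ,
\end{gather*}
where $dA\,dB$ is Lebesgue measure on the coefficients. The second line holds because the maps from roots to coefficients, and from coefficients to values, have Vandermonde Jacobians. Explicitly, $dA=\Delta(\lambda)\,d\lambda$, and $dB=\Delta(\lambda)\,du$ at fixed $A$. Likewise $dB=\Delta(\mu)\,d\mu$, and $dA=\Delta(\mu)\,da\,dr$ at fixed $B$.

Multiply the second line by the $(b-1)$th power of the first. With $s=b(N-1)+1$, the joint law is proportional to
\[
|A(\mathrm i)|^{-2s}\Delta(\lambda)^\beta\prod_ju_j^{b-1}\,d\lambda\,du=|A(\mathrm i)|^{-2s}\Delta(\mu)^\beta\prod_kr_k^{b-1}\,d\mu\,da\,dr .
\]
Now substitute $r_k=(1+\mu_k^2)\rho_k$ and $a=a'+\sum_k\rho_k\mu_k$. Then $A(\mathrm i)/B(\mathrm i)=\mathrm i(1+\sum_k\rho_k)-a'$ does not involve $\mu$. The law factorizes, and $\mu$ has a density proportional to $\Delta(\mu)^\beta\prod_k(1+\mu_k^2)^{b-s}$. This is (\ref{jpdf}) at size $N-1$.

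\vskip 0.3cm
\noindent{\it Comparison of consecutive sizes:} Let $\bar\lambda=\sum_{j\ge2}u_j\lambda_j/(1-u_1)$. Since $\lambda_2<\mu_1<\lambda_1$, Jensen's inequality gives
\[
\frac{u_1}{\lambda_1-\mu_1}=\sum_{j\ge2}\frac{u_j}{\mu_1-\lambda_j}\ge\frac{1-u_1}{\mu_1-\bar\lambda},
\]
that is, $\mu_1\ge(1-u_1)\lambda_1+u_1\bar\lambda$. Dividing by $N-1$,
\begin{equation}\label{compare}
X_{N-1}\ge\eta X_N-\delta,\qquad\eta=\frac{N(1-u_1)}{N-1},\qquad\delta=\frac{u_1|\bar\lambda|}{N-1}.
\end{equation}
The factor $\eta$ is independent of $X_N$. As $u_1$ has the beta law with parameters $b$ and $(N-1)b$, it has mean $1$ and variance $1/[(N-1)(bN+1)]$.

By symmetry, $\mathbb E[u_1u_j/(1-u_1)]=1/[N(N-1)]$ for $j\ge2$, so $\mathbb E[\delta\,|\,\lambda]\le4N^{-3}\sum_j|\lambda_j|$. A tagged eigenvalue is a standard Cauchy variable, its angle being uniform. Therefore
\[
\mathbb E\min(1,\delta)\le N\int_{\mathbb R}\min\Big(1,\frac{4|\lambda|}{N^3}\Big)\frac{d\lambda}{\pi(1+\lambda^2)}=O\Big(\frac{\ln N}{N^2}\Big).
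\]

Let $h$ be smooth and nondecreasing, with $h'$ compactly supported. For all real $x$, all $\eta>0$ and all $\delta\ge0$,
\[
h(\eta x-\delta)\ge h(x)+(\eta-1)xh'(x)-C_h\big[(\eta-1)^2+\min(1,\delta)\big].
\]
The term in $\delta$ arises because $h$ is bounded and Lipschitz. The rest is Taylor's formula in $\eta$ when $\eta\ge1/2$, since $x^2h''(x)$ is bounded. When $\eta<1/2$ it follows from the boundedness of $h(x)$ and $xh'(x)$. Applying this to (\ref{compare}) and averaging, we get
\[
\mathbb E\,h(X_N)\le\mathbb E\,h(X_{N-1})+C_{h,\beta}\,N^{-2}\ln N .
\]
A bounded sequence whose upward steps are summable converges. Every smooth compactly supported function is a difference of two such functions $h$, so the proof of (B) is complete. \hfill$\square$

\vskip 0.3cm
\noindent{\bf Consistency checks:} For $N=2$ we have $Z=\sin^\beta2\alpha$, $S=0$ and $M=2\kappa^2$, and both sides of (\ref{virial}) equal $\beta(1-\cot^2\alpha)$. The two explicit terms in the exponent of (\ref{main}) are the first two terms of Theorem 1.1 in \cite{Xu}. With $L=2/x$, those of (\ref{mainf}) become $-\beta L^2/64+(\beta-2)L/8$, as in \cite{VV}.

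\vskip 0.3cm
To conclude, for each fixed $\beta>0$ both large deviation tails of the top Cauchy eigenvalue follow from the law of a single spacing. Its mean and its log-concavity give the right tail, and the identity (\ref{virial}) gives the left tail. The inequality (\ref{compare}) produces the scaling function $f_\beta$. Because the estimates are uniform in $w$, they pass to $f_\beta$, which justifies the matching proposed in \cite{MSVV}.

\end{document}
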